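\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{label={\upshape(\roman*)}}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}

\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\NN}{\mathcal{NN}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
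\newcommand{\Cw}[1]{\overline{C^k_b(#1)}^{\gamma}}
\allowdisplaybreaks

\begin{document}

\title[]{Universal approximation over non-compact domains by neural networks with prescribed biases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper shows that the biases of a single-hidden-layer neural network can be fixed in advance, independently of the activation function, without losing universal approximation over non-compact domains. Let $\rho$ be a non-polynomial activation function in the weighted $C^k$-space with a polynomial weight of degree $\gamma$. Let $B\subseteq\R$ be contained in no arithmetic progression, e.g.~$B=\{0,1,\sqrt2\}$. For any two points $c_1\neq c_2$, we prove that the neurons $\rho(a^\top(u-c_i)-b)$ with $b\in B$ span a dense subspace of every function space covered by the theorem of Neufeld and Schmocker, which uses all real biases. If $k\le\gamma$, one point is enough, up to an explicit finite-dimensional defect at that point. For this second result, both the condition on $B$ and the threshold $k\le\gamma$ are sharp.
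\end{abstract}

\maketitle

\section{Introduction}

An artificial neural network, a model going back to McCulloch and Pitts~\cite{mp}, is assembled from neurons $u\mapsto\rho(a^\top u-b)$. The activation function $\rho$ is fixed, while the weight vector $a$ and the bias $b$ are adapted to the function one wants to learn. It is a basic question how much of this freedom is needed.

Universal approximation theorems (UATs) state that the neurons span a dense subspace of a given function space. On compact domains, this was shown by Cybenko~\cite{cybenko} for sigmoidal, by Hornik~\cite{hornik91} for bounded non-constant, and by Leshno et al.~\cite{leshno} for non-polynomial activation functions. The last paper also stresses that its theorem fails without biases. On non-compact domains, Cuchiero et al.~\cite{cst} treated weighted spaces of continuous functions, and van Nuland~\cite{vn} treated functions vanishing at infinity. Neufeld and Schmocker~\cite[Theorem~2.7]{ns} then included the derivatives. Their UAT holds in polynomially weighted $C^k$-spaces, and hence in many $L^p$-spaces and weighted Sobolev spaces, for every non-polynomial activation function of matching growth. Schmocker and Teichmann~\cite{st} have since lifted it to infinite-dimensional manifolds. The proof in \cite{ns} rests on Wiener's Tauberian theorem for translations, and so lets the bias run through all of $\R$. Smaller sets of biases are known to suffice on compact domains, where Hornik~\cite{hornik93} and Pinkus~\cite[Section~3]{pinkus} choose them according to the activation function.

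In this paper, we remove the bias as a continuous parameter from the UAT of \cite{ns}, with no further assumption on the activation function or the function space. Fix a set $B\subseteq\R$ that lies in no arithmetic progression, such as $\{0,1,\sqrt2\}$, and two distinct points $c_1,c_2\in\R^m$. We show that the neurons
\[
u\mapsto\rho\big(a^\top(u-c_i)-b\big),\qquad a\in\R^m,\quad b\in B,\quad i=1,2,
\]
already span a dense subspace. Thus six hyperplanes, the same for all activation functions, can replace the full parameter space $\R^{m+1}$.

Furthermore, we study the neurons $\rho(a^\top u-b)$, $b\in B$, alone. If the number $k$ of derivatives does not exceed the degree $\gamma$ of the weight, we determine their closed span exactly. This description is valid for all non-polynomial $\rho$ if and only if $B$ lies in no arithmetic progression. For $k>\gamma$, fractional derivatives at the origin give an obstruction that does not exist on compact domains, and no finite set $B$ works for all $\rho$. Nevertheless, the biases $0,1,\sqrt2$ always suffice in weighted Sobolev spaces $W^{k,p}$ with $kp<m$.

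As in \cite{cybenko,ns}, we start from a functional that annihilates the neurons. Since translations are no longer available, we work with dilations. A wavelet transform leads to a convolution equation on the multiplicative group. The method of Carleman~\cite{carleman}, in its Banach algebra form (see Domar~\cite{domar}), turns this equation into the analytic continuation of a Mellin transform. The main step is Proposition~\ref{PropIndep}: distinct translates of distributions admitting such a continuation are linearly independent modulo polynomials.

\subsection{Outline}

Section~\ref{SecNN} defines neural networks with prescribed biases and states the approximation results. Section~\ref{SecSharp} examines their optimality. The proofs are collected in Section~\ref{SecProofs}.

\subsection{Notation}

We fix $m,d\in\mathbb N$, $k\in\mathbb N_0$, and $\gamma\in(0,\infty)$. We write $\ii$ for the imaginary unit, $\Vert\cdot\Vert$ for the Euclidean norm, and $C$ for constants that may change from line to line. The unit sphere $\mathbb S^{m-1}$ carries its surface measure $d\theta$, which is the counting measure if $m=1$.

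Following \cite{ns}, the \emph{weighted $C^k$-space} $\Cw{\R^m;\R^d}$ consists of all $f\in C^k(\R^m;\R^d)$ with $\partial_\alpha f(u)=o(\Vert u\Vert^\gamma)$ as $\Vert u\Vert\to\infty$, for all $|\alpha|\le k$ (see \cite[Lemma~4.1]{ns}). It is a Banach space under
\[
\Vert f\Vert_{k,\gamma}:=\max_{|\alpha|\le k}\,\sup_{u\in\R^m}\frac{\Vert\partial_\alpha f(u)\Vert}{(1+\Vert u\Vert)^\gamma}.
\]
We omit $\R^d$ if $d=1$.

We denote by $\cS$ the Schwartz space and by $\cS'$ the tempered distributions. The Fourier transform is $\widehat f(\xi):=\int e^{-\ii\xi^\top u}f(u)\,du$, and $\widehat T(f):=T(\widehat f)$ for $T\in\cS'$. For $\epsilon\in\{1,-1\}$, the even and odd parts of a function and of a functional are
\[
f^{[\epsilon]}(u):=\tfrac12\big(f(u)+\epsilon f(-u)\big),\qquad T^{[\epsilon]}(f):=T\big(f^{[\epsilon]}\big).
\]
Moreover, $\rho_b:=\rho(\cdot-b)$ and $\rho_b^{[\epsilon]}:=(\rho_b)^{[\epsilon]}$.

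For $f:\R\to\C$, wherever the integrals converge absolutely, we set
\[
\cL f(z):=\int_\R f(t)e^{-zt}dt,\qquad \cL_+f(z):=\int_0^\infty f(t)e^{-zt}dt,\qquad \cL_-f(z):=-\int_{-\infty}^0 f(t)e^{-zt}dt.
\]
Finally, $\cD:=C_c^\infty((0,\infty);\R)$. For $\phi\in\cD$, the Mellin transform $\widetilde\phi(z):=\int_0^\infty\phi(r)r^{-z}\frac{dr}{r}$ is entire and decays rapidly on vertical strips. It vanishes identically only if $\phi=0$.

\section{Universal approximation of neural networks with prescribed biases}
\label{SecNN}

The networks considered here have free weight vectors and linear readouts. Their remaining parameters are taken from sets given beforehand.

\begin{definition}
Let $\rho\in C^0(\R)$, and let $B\subseteq\R$ and $\mathcal C\subseteq\R^m$ be non-empty. A \emph{neural network with biases in $B$ and centres in $\mathcal C$} is a function
\[
\R^m\ni u\quad\mapsto\quad\sum_{n=1}^N y_n\,\rho\big(a_n^\top(u-c_n)-b_n\big)\in\R^d
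\]
with $N\in\mathbb N$, $y_n\in\R^d$, $a_n\in\R^m$, $b_n\in B$, and $c_n\in\mathcal C$. The restrictions of these functions to $U\subseteq\R^m$ form the vector space $\NN^{\rho,B,\mathcal C}_{U,d}$. We abbreviate $\NN^{\rho,B}_{U,d}:=\NN^{\rho,B,\{0\}}_{U,d}$.
\end{definition}

All these spaces are contained in $\NN^{\rho,\R}_{U,d}$, the space of networks studied in \cite{ns}.

\begin{definition}
A set $B\subseteq\R$ is \emph{arithmetic} if $B\subseteq b_0+h\mathbb Z$ for some $b_0\in\R$ and $h>0$, and \emph{non-arithmetic} otherwise.
\end{definition}

Any three points whose differences have an irrational ratio form a non-arithmetic set. So does any set with an accumulation point.

\subsection{Universal approximation}

We work with the function spaces of \cite[Assumption~2.3 and Remark~2.4]{ns}.

\begin{assumption}
\label{Ass}
Let $U\subseteq\R^m$, with $U$ open if $k\ge1$. The Banach space $(X,\Vert\cdot\Vert_X)$ consists of (equivalence classes of) functions $U\to\R^d$, and $f\mapsto f|_U$ maps $\Cw{\R^m;\R^d}$ continuously onto a dense subspace of $X$.
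\end{assumption}

\begin{example}
\label{ExSpaces}
Let $p\in[1,\infty)$. By \cite[Example~2.6]{ns}, Assumption~\ref{Ass} holds for the following spaces.
\begin{enumerate}[label={\upshape(\alph*)}]
\item The weighted $C^k$-space $\Cw{\R^m;\R^d}$ itself.
\item\label{ExLp} The space $L^p(U,\mu;\R^d)$, where $k=0$ and $\int_U(1+\Vert u\Vert)^{\gamma p}\mu(du)<\infty$.
\item\label{ExSob} The Sobolev space $W^{k,p}(U,w;\R^d)$ with norm $\big(\sum_{|\alpha|\le k}\int_U\Vert\partial_\alpha f\Vert^pw\,du\big)^{1/p}$. Here $k\geq 1$, the set $U$ has the segment property, the weight $w$ is bounded and has a positive infimum on each bounded subset of $U$, and $\int_U(1+\Vert u\Vert)^{\gamma p}w(u)du<\infty$.
\end{enumerate}
\end{example}

The first theorem has the same hypotheses on $X$ and $\rho$ as \cite[Theorem~2.7]{ns}. All results of this section are proved in Section~\ref{SecProofMain}.

\begin{theorem}
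\label{ThmTwo}
Let $X$ satisfy Assumption~\ref{Ass} and let $\rho\in\Cw{\R}$ be non-polynomial. If $B\subseteq\R$ is non-arithmetic and $\mathcal C\subseteq\R^m$ has at least two points, then $\NN^{\rho,B,\mathcal C}_{U,d}$ is dense in $X$.
\end{theorem}

Next, we keep only the centre $0$. The derivative $\partial_\alpha$ of $\rho(a^\top u-b)$ at $u=0$ equals $a^\alpha\rho^{(|\alpha|)}(-b)$, so we have to take into account the set
\[
J_{\rho,B}:=\big\{j\in\{0,\dots,k\}:\rho^{(j)}(-b)=0\text{ for all }b\in B\big\}.
\]
We also need to measure how sensitive the norm of $X$ is to the origin.

\begin{definition}
A space $X$ as in Assumption~\ref{Ass} has \emph{order $\kappa\in(-\infty,k]$ at the origin} if $\Vert\Psi(\cdot/r)|_U\Vert_X=\mathcal O(r^{-\kappa})$ as $r\downarrow0$, for every $\Psi\in\cS(\R^m;\R^d)$.
\end{definition}

Every such space has order $k$. By a change of variables, the Sobolev spaces in Example~\ref{ExSpaces}~\ref{ExSob} have order $k-m/p$.

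\begin{theorem}
\label{ThmOne}
Let $\rho\in\Cw{\R}$ be non-polynomial and let $B\subseteq\R$ be non-arithmetic.
\begin{enumerate}
\item\label{One1} If $k\le\gamma$, then the closure of $\NN^{\rho,B}_{\R^m,d}$ in $\Cw{\R^m;\R^d}$ is
\begin{equation}
\label{EqClosure}
\big\{f\in\Cw{\R^m;\R^d}:\partial_\alpha f(0)=0\text{ whenever }|\alpha|\in J_{\rho,B}\big\}.
\end{equation}
\item\label{One2} Let $X$ satisfy Assumption~\ref{Ass} and have order $\kappa$ at the origin, and suppose that $k\le\gamma$ or $\kappa<\gamma$. If $J_{\rho,B}$ has no element $j\le\kappa$, then $\NN^{\rho,B}_{U,d}$ is dense in $X$.
\end{enumerate}
\end{theorem}

In the following two cases, no condition on $J_{\rho,B}$ and no relation between $k$ and $\gamma$ remains.

\begin{corollary}
\label{Cor}
Let $X$ be an $L^p$-space as in Example~\ref{ExSpaces}~\ref{ExLp} whose measure has no atom at $0$, or a Sobolev space as in Example~\ref{ExSpaces}~\ref{ExSob} with $kp<m$. Then, for every non-polynomial $\rho\in\Cw{\R}$, the space $\NN^{\rho,\{0,1,\sqrt2\}}_{U,d}$ is dense in $X$.
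\end{corollary}

The same method gives information about individual biases once $\rho$ is fixed.

\begin{proposition}
\label{PropSingle}
Let $\rho\in\Cw{\R}$ be non-polynomial.
\begin{enumerate}
\item\label{Single1} There is an at most countable set $E_\rho$, depending only on $\rho$, such that Theorems~\ref{ThmTwo} and~\ref{ThmOne} also hold with $B=\{b\}$ for every $b\notin E_\rho$.
\item\label{Single2} Let $k<\gamma$. The set of all $b$ for which the conclusion of Theorem~\ref{ThmOne}~\ref{One1} fails with $B=\{b\}$ is arithmetic. It has at most three elements unless $\rho$ is the sum of a polynomial and a periodic function.
\end{enumerate}
\end{proposition}

\begin{example}
\label{ExAct}
For the sigmoid, $\tanh$, softplus, and ReLU functions, we have $E_\rho\subseteq\{0\}$.
\end{example}

\begin{remark}
These results relate to earlier UATs as follows.
\begin{enumerate}
\item Over non-compact domains: the case $B=\R$ of Theorem~\ref{ThmTwo} is the UAT of Neufeld and Schmocker~\cite[Theorem~2.7]{ns}. For $k=0$, see also \cite[Proposition~4.4~(A3)]{cst}. Our proof does not use these results.
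\item Over compact domains: Hornik~\cite{hornik93} confines the biases to an interval on which $\rho$ is not a polynomial, and to a single point under an analyticity assumption. For smooth $\rho$, the argument in \cite[Section~3]{pinkus} uses one point at which no derivative of $\rho$ vanishes. These results need no growth condition, but the biases depend on $\rho$.
\end{enumerate}
\end{remark}

Hence, Theorems~\ref{ThmTwo} and~\ref{ThmOne} contribute finite sets of biases that serve all non-polynomial $\rho\in\Cw{\R}$ at once, over unbounded domains and including derivatives.

\section{Optimality of the conditions}
\label{SecSharp}

In this section, we test the hypotheses of Theorem~\ref{ThmOne}. The proofs are in Section~\ref{SecProofSharp}. We begin with the condition on the biases.

\begin{proposition}
\label{PropArith}
Let $k\le\gamma$ and $\emptyset\neq B\subseteq\R$. The closure of $\NN^{\rho,B}_{\R^m,d}$ equals \eqref{EqClosure} for every non-polynomial $\rho\in\Cw{\R}$ if and only if $B$ is non-arithmetic. In particular, the smallest such sets $B$ have three elements.
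\end{proposition}

The next result shows that the threshold $k\le\gamma$ is exact. Beyond it, the second centre in Theorem~\ref{ThmTwo} cannot be dropped even when $J_{\rho,B}$ is empty.

\begin{proposition}
\label{PropThreshold}
Let $k>\gamma$.
\begin{enumerate}
\item\label{Thr1} For every finite non-empty $B\subseteq\R$, there is $\rho\in C_c^\infty(\R)$ with $J_{\rho,B}=\emptyset$ such that $\NN^{\rho,B}_{\R^m,d}$ is not dense in $\Cw{\R^m;\R^d}$.
\item\label{Thr2} There is a non-constant trigonometric polynomial $\rho$ such that $\NN^{\rho,\{b\}}_{\R^m,d}$ is not dense in $\Cw{\R^m;\R^d}$ for any $b\in\R$.
\end{enumerate}
\end{proposition}

Finally, the number three in Proposition~\ref{PropSingle}~\ref{Single2} is attained.

\begin{example}
\label{ExThree}
Let $k=0$, $\gamma>2$, and $\rho(x):=1+\sgn(x)\sum_{n\ge0}\max(|x|-2n-1,0)$. Then $\rho$ is not the sum of a polynomial and a periodic function, and the conclusion of Theorem~\ref{ThmOne}~\ref{One1} fails with $B=\{b\}$ for each $b\in\{-1,0,1\}$.
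\end{example}

\section{Proofs}
\label{SecProofs}

\subsection{Proof of results in Section~\ref{SecNN}}

We first define, for each $\tau\in\R$, a set $E_\rho(\tau)$ of exceptional biases and show that it is arithmetic. We then prove two lemmas on convolution equations and apply them to functionals that annihilate the networks.

\subsubsection{Mellin transforms and exceptional biases}

Fix $\chi\in C^\infty(\R;\R)$ with $\chi=1$ on $(-\infty,1/2]$ and $\chi=0$ on $[1,\infty)$. Let $\xi_+^z$ equal $\xi^z$ for $\xi>0$ and $0$ otherwise. Let $\cS_n$ be the Banach space of all $\varphi\in C^n(\R;\C)$ such that $(1+|\xi|)^n\varphi^{(j)}(\xi)$ vanishes at infinity for $j\le n$, with the corresponding supremum norm. For $T\in\cS'(\R)$ and all large $n$, the functional $\widehat T$ has a unique continuous extension to $\cS_n$. Hence,
\[
\cM_+T(z):=\widehat T\big(\chi\,\xi_+^z\big)\quad(\re z>n),\qquad
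\cM_-T(z):=-\widehat T\big((1-\chi)\,\xi_+^z\big)\quad(\re z<-n)
\]
are holomorphic functions, and on their domains
\begin{equation}
\label{EqGrowth}
|\cM_+T(z)|\le C(1+|z|)^n,\qquad|\cM_-T(z)|\le C\,2^{|\re z|}(1+|z|)^n.
\end{equation}
Expanding $e^{\ii h\xi}$ in its power series on $[0,1]$, we obtain for $h\in\R$ and $\re z>n$ that
\begin{equation}
\label{EqShift}
\widehat T\big(e^{\ii h\xi}\chi\,\xi_+^z\big)=\sum_{p=0}^\infty\frac{(\ii h)^p}{p!}\,\cM_+T(z+p).
\end{equation}

\begin{definition}
For $\tau\in\R$, we call $T\in\cS'(\R)$ \emph{$\tau$-continuable} if some holomorphic function on a strip $\{|\im z-\tau|<\delta\}$ agrees with $\cM_+T$ for large $\re z$ and with $\cM_-T$ for large $-\re z$. For $\rho\in\Cw\R$, we set
\[
E_\rho(\tau):=\big\{b\in\R:\rho_b^{[1]}\text{ or }\rho_b^{[-1]}\text{ is $\tau$-continuable}\big\},\qquad E_\rho:=\bigcup_{\tau\in\R}E_\rho(\tau).
\]
\end{definition}

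A polynomial $T$ has $\cM_\pm T=0$ and is thus $\tau$-continuable for all $\tau$. In general, we detect continuability through the wavelet transform
\[
W_\phi T(t):=\widehat T\big(\phi(e^t\,\cdot)\big)=e^{-t}\,T\big(\widehat\phi(e^{-t}\,\cdot)\big),\qquad t\in\R,\quad\phi\in\cD.
\]

\begin{lemma}
\label{LemTransfer}
For $T\in\cS'(\R)$ and $\phi\in\cD$, there is an entire function $H$, the same for both signs, such that $\cL_\pm W_\phi T=\widetilde\phi\,\cM_\pm T+H$ whenever $\pm\re z$ is large.
\end{lemma}

\begin{proof}
Put $f:=W_\phi T$, $f_1(t):=\widehat T(\chi\,\phi(e^t\,\cdot))$, and $f_2:=f-f_1$. Then $f_1$ vanishes near $-\infty$ and $f_2$ vanishes near $+\infty$. So $f\mathbf 1_{(0,\infty)}-f_1=f_2-f\mathbf 1_{(-\infty,0]}$ has compact support, and its Laplace transform $H$ is entire. The $\cS_n$-norm of $\phi(e^t\,\cdot)$ is $\mathcal O(e^{n|t|})$, and $\int_\R\phi(e^t\xi)e^{-zt}dt=\widetilde\phi(z)\xi_+^z$. Integrating in $\cS_n$ gives $\cL f_1=\widetilde\phi\,\cM_+T$ for $\re z>n$ and $\cL f_2=-\widetilde\phi\,\cM_-T$ for $\re z<-n$. Since $\cL_+f=\cL f_1+H$ and $\cL_-f=-\cL f_2+H$, the claim follows.
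\end{proof}

\begin{proposition}[Independence of translates]
\label{PropIndep}
Let $T_1,\dots,T_N\in\cS'(\R)$ be real and $\tau$-continuable for the same $\tau$, and let $h_1,\dots,h_N\in\R$ be distinct. If $\sum_{j=1}^Ne^{\ii h_j\xi}\,\widehat{T_j}=0$, then every $T_j$ is a polynomial.
\end{proposition}

\begin{proof}
After multiplying the relation by some $e^{\ii h\xi}$, we may assume that all $h_j\neq0$. Choose $n$ and a strip $\Omega:=\{|\im z-\tau|<\delta\}$ that serve for all $T_j$. Let $G_j$ be the holomorphic function on $\Omega\cup\{|\re z|>n\}$ that extends $\cM_\pm T_j$. By \eqref{EqShift},
\begin{equation}
\label{EqRec}
\sum_{j=1}^N\sum_{p=0}^\infty\frac{(\ii h_j)^p}{p!}\,G_j(z+p)=0
\end{equation}
for $\re z>n$. By \eqref{EqGrowth}, the series converges locally uniformly on $\Omega$, so \eqref{EqRec} holds on all of $\Omega$.

Let $S:=\{|\re z|<n+2\}$ and $Q:=2n+2$. For an integer $\nu\ge Q$, replace $z$ by $z-\nu$ in \eqref{EqRec}, put $q:=p-\nu$, and move the terms with $|q|>Q$ to the right. This gives
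\begin{equation}
\label{EqSystem}
\sum_{j=1}^N\sum_{|q|\le Q}\frac{(\ii h_j)^{\nu+q}}{(\nu+q)!}\,G_j(z+q)=R_\nu(z),\qquad z\in\Omega\cap S.
\end{equation}
If $z\in S$ and $|q|>Q$, then $|\re(z+q)|>n+1$. Moreover, only finitely many negative $q$ occur in $R_\nu$. Hence, by \eqref{EqGrowth}, each $R_\nu$ is holomorphic and polynomially bounded on the whole vertical strip $S$.

We claim that the coefficient vectors in \eqref{EqSystem}, for $\nu\ge Q$, span $\C^{N(2Q+1)}$. Suppose that $\sum_{j,q}d_{j,q}(\ii h_j)^{\nu+q}/(\nu+q)!=0$ for all $\nu\ge Q$. This sum is the coefficient of $\zeta^{\nu+Q}$ in the entire function
\[
\sum_{j=1}^N\Big(\sum_{|q|\le Q}d_{j,q}\,\zeta^{Q-q}\Big)e^{\ii h_j\zeta},
\]
which must therefore be a polynomial. The functions $1,e^{\ii h_1\zeta},\dots,e^{\ii h_N\zeta}$ are linearly independent over the polynomials. Thus all $d_{j,q}$ vanish, which proves the claim.

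Consequently, on $\Omega\cap S$, each $G_j$ is a finite linear combination of the $R_\nu$ with constant coefficients. By the identity theorem, $G_j$ extends to an entire function that is polynomially bounded on $S$.

For $\phi\in\cD$, Mellin inversion gives $\phi(\xi)=\frac1{2\pi\ii}\int_{\re z=\sigma}\widetilde\phi(z)\xi_+^z\,dz$ for every $\sigma\in\R$. We insert this with $\sigma=n+1$ into $\chi\phi$, and with $\sigma=-n-1$ into $(1-\chi)\phi$. Both integrals converge in $\cS_n$, and Cauchy's theorem yields
\[
\widehat{T_j}(\phi)=\frac1{2\pi\ii}\Big(\int_{\re z=n+1}-\int_{\re z=-n-1}\Big)\widetilde\phi(z)G_j(z)\,dz=0.
\]
So $\widehat{T_j}$ vanishes on $(0,\infty)$, and also on $(-\infty,0)$ because $T_j$ is real. Hence, $T_j$ is a polynomial.
\end{proof}

\begin{proposition}
\label{PropExc}
Let $\rho\in\Cw\R$ be non-polynomial. For each $\tau\in\R$, the set $E_\rho(\tau)$ is arithmetic. It has at most three elements unless $\rho$ is the sum of a polynomial and a periodic function. Moreover, $E_\rho$ is at most countable.
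\end{proposition}

\begin{proof}
Let $P$ be the set of all $b$ such that $\rho_b^{[\epsilon]}$ is a polynomial for some $\epsilon$. If $b,b'\in P$ with signs $\epsilon,\epsilon'$, then modulo polynomials
\[
\rho(x)\equiv-\epsilon\rho(-x-2b)\equiv\epsilon\epsilon'\rho(x+2b-2b').
\]
So $\rho(\cdot+h)-\rho$ is a polynomial for $h:=4(b-b')$, which means that $(e^{\ii h\xi}-1)\widehat\rho$ is supported in $\{0\}$. Since $\rho$ is non-polynomial, we can fix $\xi_0\in\supp\widehat\rho\setminus\{0\}$, and then $h\xi_0\in2\pi\mathbb Z$. Thus $P$ is arithmetic. If $b\ne b'$, there is a polynomial $q$ with $q(\cdot+h)-q=\rho(\cdot+h)-\rho$, and $\rho-q$ is periodic.

Next, let $b_1,b_2,b_3\in E_\rho(\tau)$ be distinct and not equally spaced, and choose $\epsilon_j$ such that $g_j:=\rho_{b_j}^{[\epsilon_j]}$ is $\tau$-continuable. We have
\begin{equation}
\label{EqParts}
2\widehat{g_j}=e^{-\ii b_j\xi}\,\widehat\rho+\epsilon_je^{\ii b_j\xi}\,\widehat\rho(-\,\cdot).
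\end{equation}
Any three vectors $v_j\in\C^2$ satisfy $\sum_j\det(v_{j+1},v_{j+2})v_j=0$, with indices modulo $3$. Taking $v_j:=(e^{-\ii b_j\xi},\epsilon_je^{\ii b_j\xi})$, we obtain
\[
\sum_{j=1}^3\Big(\epsilon_{j+2}\,e^{\ii(b_{j+2}-b_{j+1})\xi}-\epsilon_{j+1}\,e^{-\ii(b_{j+2}-b_{j+1})\xi}\Big)\widehat{g_j}=0.
\]
The six frequencies are distinct by the choice of the $b_j$. Hence, Proposition~\ref{PropIndep} gives $b_1,b_2,b_3\in P$.

Suppose that $E_\rho(\tau)$ has at least four points, and let $b$ be one of them. A triple $\{b,b',b''\}$ is equally spaced if and only if $(b'-b)/(b''-b)\in\{-1,2,1/2\}$. Three further points give three such ratios with product $1$, whereas no product of three numbers from $\{-1,2,1/2\}$ equals $1$. So $b$ lies in a triple that is not equally spaced. It follows that $E_\rho(\tau)\subseteq P$, and that $\rho$ is a polynomial plus a periodic function.

If $E_\rho(\tau)$ has three points, it is equally spaced or contained in $P$. Sets with fewer points are always arithmetic. Finally, $\tau$-continuability is an open condition on $\tau$. Therefore $E_\rho=\bigcup_{\tau\in\mathbb Q}E_\rho(\tau)$ is at most countable.
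\end{proof}

\subsubsection{Two convolution equations}

The first lemma is classical (see \cite{carleman,domar}), and we recall the argument in the form needed here.

\begin{lemma}
\label{LemCarleman}
Let $\sigma_1\le\sigma_2$, let $A:=L^1\big(\R,\max(e^{-\sigma_1t},e^{-\sigma_2t})dt;\C\big)$, and let $K\in A\setminus\{0\}$. There is a non-empty open set $O\subseteq\R$, dense if $\sigma_1<\sigma_2$, with the following property. If $f$ is continuous, $|f(t)|\le C\max(e^{\sigma_1t},e^{\sigma_2t})$, and $K*f=0$, then $\cL_+f$ and $\cL_-f$ have a common holomorphic extension to $\{\re z\notin[\sigma_1,\sigma_2]\}\cup\{\im z\in O\}$.
\end{lemma}

\begin{proof}
Let $\Sigma:=\{\sigma_1\le\re z\le\sigma_2\}$, let $Z$ be the zero set of the continuous function $\cL K$ in $\Sigma$, and put $O:=\R\setminus\{\im z:z\in Z\}$. This set is open. If $\sigma_1=\sigma_2$, it is non-empty by the injectivity of the Fourier transform. If $\sigma_1<\sigma_2$, then $\cL K$ has at most countably many interior zeros, and by the reflection principle it vanishes on no boundary interval. So $O$ is dense by Baire's theorem.

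Adjoin a unit $\delta_0$ to the convolution algebra $A$ to obtain a Banach algebra $A_1$. Its characters are the maps $g\mapsto\cL g(\zeta)$, $\zeta\in\Sigma$, and the character that vanishes on $A$ (see \cite{grs}). Let $I$ be the closed ideal generated by $K$. The bounded functional given by $\Lambda(g):=\int g(t)f(-t)dt$ for $g\in A$ and $\Lambda(\delta_0):=0$ vanishes on $I$, so it is defined on $A_1/I$.

Put $e_z(t):=e^{zt}\mathbf 1_{t<0}$ for $\re z>\sigma_2$ and $e_z(t):=-e^{zt}\mathbf 1_{t>0}$ for $\re z<\sigma_1$. Then $e_z\in A$ and $\cL e_z(\zeta)=1/(z-\zeta)$ on $\Sigma$. Moreover, $\Lambda(e_z)$ equals $\cL_+f(z)$ in the first case and $\cL_-f(z)$ in the second.

Fix $z_0>\sigma_2$ and set $d_z:=\delta_0+(z-z_0)e_{z_0}$ for $z\in\C$, so that $\cL d_z(\zeta)=(z-\zeta)/(z_0-\zeta)$. If $z\notin Z$, no character of $A_1/I$ vanishes at $d_z$, and hence $d_z$ is invertible in $A_1/I$. Thus $z\mapsto\Lambda(e_{z_0}*d_z^{-1})$ is holomorphic on $\C\setminus Z$. For $z\notin\Sigma$, it equals $\Lambda(e_z)$ because $e_z*d_z=e_{z_0}$.
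\end{proof}

In the second lemma, $f$ satisfies the integral bound and $K$ only the pointwise one. For a function holomorphic on a right half-plane, its \emph{abscissa of meromorphy} is the infimum of all $\sigma$ such that it extends meromorphically to $\{\re z>\sigma\}$. We use two known facts.
\begin{itemize}
\item[(W)] If $K\in L^\infty(\R)$, $g\in L^1(\R)$, and $K*g=0$, then $\widehat g=0$ on $\supp\widehat K$ (see \cite[Theorem~9.3]{rudin}).
\item[(U)] Let a function be holomorphic on a rectangle and grow at most like a negative power of the distance to one side. If its distributional boundary value on that side is zero, then the function is zero (see \cite[Theorem~3.1.15]{hoermander}).
\end{itemize}

\begin{lemma}
\label{LemAbscissa}
Let $\sigma_1<\sigma_2$, and let $K\neq0$ and $f$ be continuous functions with
\[
|K(t)|\le C\min(e^{\sigma_1t},e^{\sigma_2t}),\qquad\int_\R|f(t)|\min(e^{-\sigma_1t},e^{-\sigma_2t})\,dt<\infty,\qquad K*f=0.
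\]
Then the abscissa of meromorphy of $\cL_+f$ is $\sigma_2$, $\sigma_1$, or $-\infty$. In the last case, the extension equals $\cL_-f$ on $\{\re z<\sigma_1\}$.
\end{lemma}

\begin{proof}
Put $f_1:=-f\mathbf 1_{t<0}$ and $f_2:=f\mathbf 1_{t>0}$. Then $\cL f_1=\cL_-f$ is continuous on $\{\re z\le\sigma_1\}$, and $\cL f_2=\cL_+f$ is continuous on $\{\re z\ge\sigma_2\}$. The function $F:=K*f_1=K*f_2$ satisfies $|F(t)|\le C\min(e^{\sigma_1t},e^{\sigma_2t})$. Hence, $\cL K$ and $\cL F$ are holomorphic on $S:=\{\sigma_1<\re z<\sigma_2\}$ and bounded there by $C/\operatorname{dist}(z,\partial S)$.

Let $j\in\{1,2\}$, let $D$ be a small open disc centred on the line $\re z=\sigma_j$, and let $Q$ be holomorphic near $\overline D$. We claim that
\begin{equation}
\label{EqCompat}
Q=\cL f_j\ \text{ on }D\cap\{\re z=\sigma_j\}\qquad\Longleftrightarrow\qquad\cL F=Q\,\cL K\ \text{ on }D\cap S.
\end{equation}
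Multiplying $K$ and $f$ by $e^{-\sigma_jt}$, we may assume that $\sigma_j=0$, so that $K\in L^\infty$ and $f_j\in L^1$. As $x\to0$ within $(\sigma_1,\sigma_2)$, we have $e^{-xt}K\to K$ and $e^{-xt}F\to F$ pointwise and boundedly. Thus $\cL K$ and $\cL F$ have the boundary values $\widehat K$ and $\widehat F$ in $\cS'$. In particular, (U) gives $\supp\widehat K=\R$.

Let $I:=\{y\in\R:\ii y\in D\}$, choose $q\in\cS$ with $\widehat q(y)=Q(\ii y)$ on $I$, and put $g:=f_j-q$. The boundary value of $\cL F-Q\,\cL K$ on $I$ is $\widehat{K*g}$. By (U), the right-hand side of \eqref{EqCompat} holds if and only if $K*g*\varphi=0$ for all $\varphi\in\cS$ with $\supp\widehat\varphi\subseteq I$. By (W) and $\supp\widehat K=\R$, this is equivalent to $\widehat g=0$ on $I$. This proves \eqref{EqCompat}.

Now let $\sigma\le\sigma_2$ be the abscissa of meromorphy of $\cL_+f$, and let $Q$ be its extension. If $\sigma<\sigma_2$, we apply \eqref{EqCompat} with $j=2$ on a disc away from the poles of $Q$. It shows that $\cL F/\cL K$ continues $Q$ to all of $S$, so $\sigma\le\sigma_1$. If $\sigma<\sigma_1$, then $Q=\cL F/\cL K$ on $S$, and \eqref{EqCompat} with $j=1$ gives $Q=\cL_-f$ on an interval of the line $\re z=\sigma_1$. By the reflection principle and the identity theorem, $Q=\cL_-f$ on $\{\sigma<\re z<\sigma_1\}$. Hence, $\sigma=-\infty$.
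\end{proof}

\subsubsection{Functionals that annihilate the neurons}

We abbreviate $Z^k_m:=\Cw{\R^m}$ and extend every $l\in(Z^k_m)^*$ complex-linearly. By \cite[Proposition~4.2]{ns}, there are signed measures $\eta_\alpha$ such that
\begin{equation}
\label{EqRiesz}
l(f)=\sum_{|\alpha|\le k}\int_{\R^m}\partial_\alpha f\,d\eta_\alpha,\qquad\int_{\R^m}(1+\Vert u\Vert)^\gamma\,|\eta_\alpha|(du)<\infty.
\end{equation}
So $l$ is a tempered distribution, and its Fourier transform is the function $\widehat l(\xi)=l(e^{-\ii\xi^\top\cdot})$, which is of class $C^{\lfloor\gamma\rfloor}$. Cutting off and mollifying shows that $C_c^\infty(\R^m)$ is dense in $Z^k_m$. Hence, $\widehat l$ determines $l$.

For $\theta\in\mathbb S^{m-1}$, we define $l_\theta\in(Z_1^k)^*$ by $l_\theta(g):=l(g(\theta^\top\cdot))$, so that $\widehat{l_\theta}(\xi)=\widehat l(\xi\theta)$. Pushing forward the measures in \eqref{EqRiesz}, we can write $l_\theta(g)=\sum_{j\le k}\int_\R g^{(j)}d\eta_{\theta,j}$, where $\int(1+|x|)^\gamma|\eta_{\theta,j}|(dx)$ is bounded uniformly in $\theta$.

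Let $M:=k+\lceil\gamma\rceil$, and let $\cD_0$ consist of all $\psi\in\cD$ with $\int\xi^j\psi(\xi)d\xi=0$ for $j=0,\dots,M$. For $g\in Z^k_1$ and $\phi\in\cD$, we put
\[
V_\phi g(r):=\int_\R g(rx)\widehat\phi(x)\,dx\quad(r\in\R),\qquad
\omega(r):=\begin{cases}r^k,&0<r\le1,\\ r^\gamma,&r\ge1.\end{cases}
\]
Note that $V_\phi g(e^t)=W_\phi g(t)$.

\begin{lemma}
\label{LemWavelet}
Let $g\in Z^k_1$, $l\in(Z_m^k)^*$, $\phi\in\cD$, $\psi\in\cD_0$, and $\epsilon\in\{1,-1\}$. Define $v_\theta(r):=l_\theta^{[\epsilon]}(\widehat\psi(\cdot/r))$ for $r>0$.
\begin{enumerate}
\item\label{Wav1} We have $|V_\phi g(r)|\le C\Vert g\Vert_{k,\gamma}\,\omega(r)$ for $r>0$, with $C$ independent of $g$.
\item\label{Wav2} We have $\sup_\theta\int_0^\infty|v_\theta(r)|\,\omega(r)\frac{dr}r<\infty$.
\item\label{Wav3} If $l(g(a^\top\cdot))=0$ for all $a\in\R^m$, then $\int_0^\infty V_\phi g^{[\epsilon]}(\lambda r)\,v_\theta(r)\frac{dr}r=0$ for all $\lambda>0$ and all $\theta$.
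\end{enumerate}
\end{lemma}

\begin{proof}
For \ref{Wav1} and $r\ge1$, we use $|g(rx)|\le\Vert g\Vert_{k,\gamma}r^\gamma(1+|x|)^\gamma$. For $r\le1$, we note that all moments of $\widehat\phi$ vanish. So we may subtract from $g$ its Taylor polynomial of degree $k-1$ at $0$ (nothing if $k=0$). The remainder at $rx$ is at most $\Vert g\Vert_{k,\gamma}|rx|^k(1+|x|)^\gamma$.

For \ref{Wav2}, put $p:=(\widehat\psi)^{[\epsilon]}\in\cS$, so that $v_\theta(r)=l_\theta(p(\cdot/r))$. Since $\psi\in\cD_0$, we have $p^{(j)}(y)=\mathcal O(|y|^{M+1-j})$ near $0$ for $j\le k$. For $x\neq0$, we substitute $r=|x|/y$ and use $\omega(|x|/y)\le\omega(|x|)\max(y^{-k},y^{-\gamma})$ to get
\begin{equation}
\label{EqKernel}
\int_0^\infty\frac{\omega(r)}{r^{j}}\Big|p^{(j)}\Big(\frac xr\Big)\Big|\frac{dr}r\le\frac{\omega(|x|)}{|x|^j}\int_0^\infty\max(y^{-k},y^{-\gamma})\,y^j|p^{(j)}(y)|\frac{dy}y\le C(1+|x|)^\gamma.
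\end{equation}
For $x=0$, the left-hand side is zero. Integrating with respect to $|\eta_{\theta,j}|$ and summing over $j$ gives \ref{Wav2}.

For \ref{Wav3}, put $q:=V_\phi g^{[\epsilon]}$. Differentiation under the integral and dominated convergence show that $q$ lies in the complexification of $Z_1^k$. Moreover, $q(-r)=\epsilon q(r)$ and $q^{(j)}(0)=0$ for $j\le k$. By Fubini's theorem and the hypothesis,
\begin{equation}
\label{EqAnn}
l_\theta(q(\mu\,\cdot))=\int_\R l_\theta\big(g^{[\epsilon]}(\mu y\,\cdot)\big)\widehat\phi(y)\,dy=0,\qquad\mu\in\R.
\end{equation}
We claim that for all $x\in\R$ and $j\le k$,
\begin{equation}
\label{EqSwap}
\int_0^\infty q(\lambda r)\,r^{-j}p^{(j)}\Big(\frac xr\Big)\frac{dr}r=\int_0^\infty\Big(\frac\lambda y\Big)^jq^{(j)}\Big(\frac{\lambda x}y\Big)p(y)\frac{dy}y.
\end{equation}
For $j=0$ and $x\neq0$, this is the substitution $r=|x|/y$, since $p$ and $q$ have the same parity. Differentiating in $x$ gives all $j\le k$. For $x=0$, both sides vanish.

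The left-hand side of \eqref{EqSwap} converges absolutely, with bound $C(1+|x|)^\gamma$, by \ref{Wav1} and \eqref{EqKernel}. On the right, the integrand is at most $C(1+|x|)^\gamma(1+1/y)^{k+\gamma}|p(y)|$, which is integrable for $dy/y$ because $M+1>k+\gamma$. We may therefore integrate \eqref{EqSwap} with respect to $\eta_{\theta,j}$, sum over $j$, and apply Fubini's theorem. The left-hand side becomes the integral in \ref{Wav3}, and the right-hand side vanishes by \eqref{EqAnn}.
\end{proof}

\begin{proposition}
\label{PropDich}
Let $\rho\in Z_1^k$ and $B\subseteq\R$, and let $l\in(Z^k_m)^*$ vanish on $\NN^{\rho,B}_{\R^m,1}$. Let $\kappa\le k$ be such that $l(\Psi(\cdot/r))=\mathcal O(r^{-\kappa})$ as $r\downarrow0$ for all $\Psi\in\cS(\R^m)$, and suppose that $k\le\gamma$ or $\kappa<\gamma$. Then at least one of the following holds.
\begin{enumerate}
\item\label{Dich1} $\widehat l$ is a polynomial of degree at most $\kappa$ (and is zero if $\kappa<0$).
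\item\label{Dich2} $B\subseteq E_\rho(\tau)$ for some $\tau\in\R$, and for all $\tau$ outside a meagre set if $k<\gamma$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $Y\in C^\infty(\mathbb S^{m-1})$ and $\psi\in\cD$, put $\Psi_{Y,\psi}(u):=\int Y(\theta)\widehat\psi(\theta^\top u)d\theta$. This is the Fourier transform of the smooth compactly supported function $Y(\xi/\Vert\xi\Vert)\psi(\Vert\xi\Vert)\Vert\xi\Vert^{1-m}$. So it is a Schwartz function, and
\begin{equation}
\label{EqPolar}
l\big(\Psi_{Y,\psi}(\cdot/r)\big)=\int_{\mathbb S^{m-1}}\int_0^\infty Y(\theta)\psi(\xi)\,\widehat l(\xi\theta/r)\,d\xi\,d\theta.
\end{equation}
For $\psi\in\cD_0$, $\epsilon\in\{1,-1\}$, and $v_\theta$ as in Lemma~\ref{LemWavelet}, consider the continuous function
\[
v(r):=l\big(\Psi_{Y,\psi}^{[\epsilon]}(\cdot/r)\big)=\int_{\mathbb S^{m-1}}Y(\theta)v_\theta(r)\,d\theta.
\]

First, suppose that $v\neq0$ for some $Y,\psi,\epsilon$. Set $\sigma_2:=\gamma$. Set $\sigma_1:=k$ if $k\le\gamma$, and choose $\sigma_1\in(\kappa,\gamma)$ otherwise. In both cases $\omega(r)\le\max(r^{\sigma_1},r^{\sigma_2})$ and
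\[
\int_0^\infty|v(r)|\max(r^{\sigma_1},r^{\sigma_2})\frac{dr}r<\infty.
\]
This follows from Lemma~\ref{LemWavelet}~\ref{Wav2}, combined in the second case with $v(r)=\mathcal O(r^{-\kappa})$ as $r\downarrow0$. So Lemma~\ref{LemCarleman} applies to $K(t):=v(e^{-t})$ and provides an open set $O$.

Fix $\phi\in\cD\setminus\{0\}$. For $b\in B$, Lemma~\ref{LemWavelet} with $g=\rho_b$ shows that $f:=W_\phi\rho_b^{[\epsilon]}$ satisfies $|f(t)|\le C\max(e^{\sigma_1t},e^{\sigma_2t})$ and $K*f=0$. By Lemmas~\ref{LemCarleman} and~\ref{LemTransfer}, $\rho_b^{[\epsilon]}$ is $\tau$-continuable for every $\tau\in O$ that is not the imaginary part of a zero of $\widetilde\phi$. This excludes at most countably many $\tau$, independently of $b$, and so \ref{Dich2} holds.

Second, suppose that $v=0$ for all $Y,\psi,\epsilon$. Adding the two parities, we see that \eqref{EqPolar} vanishes for all $Y$ and all $\psi\in\cD_0$. By continuity, $\int\psi(\xi)\widehat l(\xi\theta)d\xi=0$ for every $\theta$ and every $\psi\in\cD_0$. By the definition of $\cD_0$, this means that
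\[
\widehat l(\xi\theta)=\sum_{j=0}^Mc_j(\theta)\xi^j,\qquad\xi>0.
\]
Interpolation at $M+1$ points shows that the $c_j$ are continuous. For a non-negative $\psi\in\cD\setminus\{0\}$, the expression \eqref{EqPolar} now equals $\sum_jr^{-j}\int Yc_j\,d\theta\int\xi^j\psi\,d\xi$. It is $\mathcal O(r^{-\kappa})$ for every $Y$, so $c_j=0$ for $j>\kappa$.

If $\kappa<0$, then $\widehat l=0$. Otherwise, $\widehat l$ is of class $C^{\lfloor\kappa\rfloor}$ because $\kappa\le\gamma$, and it is a polynomial of degree at most $\lfloor\kappa\rfloor$ on each ray. Hence, it equals its Taylor polynomial of that degree at $0$, and \ref{Dich1} holds.
\end{proof}

\subsubsection{Proof of Theorems~\ref{ThmTwo} and~\ref{ThmOne} and their consequences}
\label{SecProofMain}

We prove both theorems for every set $B$ such that
\begin{equation}
\label{EqGood}
B\not\subseteq E_\rho(\tau)\qquad\text{for all }\tau\in\R.
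\end{equation}
By Proposition~\ref{PropExc}, every non-arithmetic set satisfies \eqref{EqGood}. Recall from \cite[Lemma~2.5]{ns} that all networks lie in $\Cw{\R^m;\R^d}$. Note also that every $l\in(Z^k_m)^*$ satisfies the growth hypothesis of Proposition~\ref{PropDich} with $\kappa=k$.

\begin{proof}[Proof of Theorem~\ref{ThmOne}]
Let $l$ and $\kappa$ be as in Proposition~\ref{PropDich}. By \eqref{EqGood}, its first alternative holds, so $l(f)=\sum_{|\alpha|\le\kappa}d_\alpha\partial_\alpha f(0)$ with constants $d_\alpha$. For all $a\in\R^m$ and $b\in B$,
\[
0=l\big(\rho(a^\top\cdot-b)\big)=\sum_{|\alpha|\le\kappa}d_\alpha\,\rho^{(|\alpha|)}(-b)\,a^\alpha.
\]
Hence, $d_\alpha=0$ unless $|\alpha|\in J_{\rho,B}$.

For \ref{One1}, it suffices to take $d=1$. The closed subspace \eqref{EqClosure} contains the networks. By the above with $\kappa=k$, every functional that vanishes on the networks vanishes on \eqref{EqClosure}. The Hahn-Banach theorem gives the claim.

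For \ref{One2}, let $\ell\in X^*$ vanish on $\NN^{\rho,B}_{U,d}$, and let $y\in\R^d$. The above applies to $l(f):=\ell((yf)|_U)$ and gives $l=0$. By Assumption~\ref{Ass}, $\ell=0$, and we conclude again by the Hahn-Banach theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmTwo}]
By Assumption~\ref{Ass}, it suffices to take $d=1$ and $X=Z^k_m$. Translations are automorphisms of $Z^k_m$, so we may assume that $\mathcal C=\{0,c\}$ with $c\neq0$. Let $l\in(Z^k_m)^*$ vanish on $\NN^{\rho,B,\mathcal C}_{\R^m,1}$, and fix $\theta\in\mathbb S^{m-1}$ with $h:=\theta^\top c\neq0$. We show that $l_\theta=0$. Since such $\theta$ are dense and $\widehat l$ is continuous, this gives $l=0$, and the Hahn-Banach theorem completes the proof.

Let $\mathcal N$ be the vector space of all $T\in(Z_1^k)^*$ that vanish on $\NN^{\rho,B}_{\R,1}$. It contains $T_1:=l_\theta$ and the functional $T_2(g):=T_1(g(\cdot-h))$, and
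\begin{equation}
\label{EqTwo}
\widehat{T_2}(\xi)=e^{\ii h\xi}\,\widehat{T_1}(\xi).
\end{equation}

\emph{Case 1: $k\le\gamma$.} By Proposition~\ref{PropDich} and \eqref{EqGood}, both $\widehat{T_1}$ and $\widehat{T_2}$ are polynomials. Then \eqref{EqTwo} forces $\widehat{T_1}=0$.

\emph{Case 2: $k=\gamma+1$.} The map $g\mapsto\int_0^hg(\cdot-y)dy$ is bounded from $Z_1^{k-1}$ to $Z_1^k$. Let $T\in(Z_1^{k-1})^*$ be its composition with $T_1$. For $a\neq0$ and $b\in B$,
\[
T\big(\rho'(a\cdot-b)\big)=a^{-1}(T_1-T_2)\big(\rho(a\cdot-b)\big)=0.
\]
By \eqref{EqRiesz} and dominated convergence, the left-hand side also vanishes for $a=0$. Moreover, $(\rho')_b^{[\epsilon]}=(\rho_b^{[-\epsilon]})'$ and $\cM_\pm(g')(z)=\ii\,\cM_\pm g(z+1)$, so $E_{\rho'}(\tau)=E_\rho(\tau)$. Proposition~\ref{PropDich}, applied with $\rho'$ and $k-1$, shows that $\widehat T(\xi)=\widehat{T_1}(\xi)\int_0^he^{\ii\xi y}dy$ is a polynomial. It vanishes at all non-zero integer multiples of $2\pi/h$ and is therefore zero. Hence, $\widehat{T_1}=0$.

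\emph{Case 3: $k>\gamma$ and $k\neq\gamma+1$.} Put $\sigma_1:=-1-k$ and $\sigma_2:=-1-\gamma$, and let $\mathfrak a(T)$ be the abscissa of meromorphy of $\cM_+T$. We first show that
\begin{equation}
\label{EqTrich}
\mathfrak a(T)\in\{\sigma_2,\sigma_1,-\infty\}\qquad\text{for all }T\in\mathcal N,
\end{equation}
and that $T$ is $\tau$-continuable for all but countably many $\tau$ if $\mathfrak a(T)=-\infty$.

By \eqref{EqGood}, there is $b\in B$ such that neither part $\rho_b^{[\epsilon]}$ is a polynomial. Fix $\epsilon$. The Fourier transform of the real function $\rho_b^{[\epsilon]}$ is then non-zero on $(0,\infty)$, so $W_\phi\rho_b^{[\epsilon]}\neq0$ for some $\phi\in\cD$. Take $\psi\in\cD_0\setminus\{0\}$ and put
\[
K(t):=e^{-t}\,V_\phi\rho_b^{[\epsilon]}(e^{-t}),\qquad f(t):=W_\psi T^{[\epsilon]}(t)=e^{-t}\,T^{[\epsilon]}\big(\widehat\psi(e^{-t}\,\cdot)\big).
\]
In the present case $\omega(r)=\min(r^k,r^\gamma)$. So the three parts of Lemma~\ref{LemWavelet}, with $m=1$ and $l=T$, give the three hypotheses of Lemma~\ref{LemAbscissa}. By Lemma~\ref{LemTransfer}, we obtain $\mathfrak a(T^{[\epsilon]})\in\{\sigma_2,\sigma_1,-\infty\}$. If the value is $-\infty$, then $\cM_\pm T^{[\epsilon]}$ are restrictions of one meromorphic function on $\C$, whose poles lie in a vertical strip. Thus $T^{[\epsilon]}$ is $\tau$-continuable unless $\tau$ is the imaginary part of a pole. Since $T$ is real,
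\[
2\,\cM_+T^{[\epsilon]}(z)=\cM_+T(z)+\epsilon\,\overline{\cM_+T(\overline z)}.
\]
Hence, $\mathfrak a(T)=\max_\epsilon\mathfrak a(T^{[\epsilon]})$, and both assertions about $T$ follow.

Now consider $T_3:=T_2-T_1\in\mathcal N$. By \eqref{EqShift} and \eqref{EqTwo}, for large $\re z$,
\[
\cM_+T_3(z-1)=\ii h\,\cM_+T_1(z)+\sum_{p=2}^\infty\frac{(\ii h)^p}{p!}\,\cM_+T_1(z+p-1).
\]
If $\cM_+T_1$ extends meromorphically to $\{\re z>\sigma\}$, then so does the left-hand side. Conversely, if the left-hand side does, we solve for $\cM_+T_1(z)$ and extend this function to $\{\re z>\sigma\}$ in steps of length one. Therefore
\[
\mathfrak a(T_3)=\mathfrak a(T_1)-1.
\]
Since $\sigma_2-\sigma_1\neq1$, this is compatible with \eqref{EqTrich} only if $\mathfrak a(T_1)=\mathfrak a(T_3)=-\infty$. So $T_1$ and $T_2=T_1+T_3$ are $\tau$-continuable for a common $\tau$. By \eqref{EqTwo} and Proposition~\ref{PropIndep}, the continuous function $\widehat{T_1}$ is supported in $\{0\}$ and is thus zero.
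\end{proof}

\begin{proof}[Proof of Corollary~\ref{Cor}]
In the $L^p$-case, Theorem~\ref{ThmOne}~\ref{One1} with $k=0$ shows that the closure of the networks contains the restrictions of all bounded continuous functions vanishing at $0$. If $\mu$ has no atom at $0$, then cutting off near $0$ and dominated convergence show that these functions are dense. In the Sobolev case, we apply Theorem~\ref{ThmOne}~\ref{One2} with $\kappa=k-m/p<0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{PropSingle}]
The set $E_\rho$ is at most countable by Proposition~\ref{PropExc}, and $B=\{b\}$ satisfies \eqref{EqGood} for $b\notin E_\rho$. This proves \ref{Single1}.

Let $F\subseteq E_\rho$ be the set in \ref{Single2}, and let $b\in F$. By the proof of Theorem~\ref{ThmOne}, some functional vanishing on $\NN^{\rho,\{b\}}_{\R^m,1}$ violates the first alternative of Proposition~\ref{PropDich} with $\kappa=k$. So $b\in E_\rho(\tau)$ for all $\tau$ outside a meagre set. As $F$ is at most countable, Baire's theorem gives one $\tau$ with $F\subseteq E_\rho(\tau)$. Now Proposition~\ref{PropExc} applies.
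\end{proof}

\begin{proof}[Proof of Example~\ref{ExAct}]
By \cite[Example~3.3]{ns}, $\widehat\rho$ is given on $\R\setminus\{0\}$ by
\[
F(\xi)=\frac{-\ii\pi}{\sinh(\pi\xi)},\qquad\frac{-\ii\pi}{\sinh(\pi\xi/2)},\qquad\frac{-\pi}{\xi\sinh(\pi\xi)},\qquad-\frac1{\xi^2},
\]
respectively. Let $b\neq0$. By \eqref{EqParts}, the Fourier transform of $\rho_b^{[\epsilon]}$ on $(0,\infty)$ is a non-zero multiple of $F(\xi)\cos(b\xi)$ or $F(\xi)\sin(b\xi)$. This meromorphic function has infinitely many zeros, so its Laurent series $\sum_pc_p\xi^p$ at $0$ has infinitely many non-zero terms. For small $\delta>0$, the function $\cM_+\rho_b^{[\epsilon]}(z)$ differs from $\sum_pc_p\,\delta^{z+p+1}/(z+p+1)$ by an entire function. Thus it extends meromorphically to $\C$ with poles arbitrarily far to the left. If $\rho_b^{[\epsilon]}$ were $\tau$-continuable, this extension would equal the holomorphic function $\cM_-\rho_b^{[\epsilon]}$ on a left half-plane, which is impossible.
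\end{proof}

\subsection{Proof of results in Section~\ref{SecSharp}}
\label{SecProofSharp}

\begin{proof}[Proof of Proposition~\ref{PropArith}]
Sufficiency is Theorem~\ref{ThmOne}~\ref{One1}. If $B\subseteq b_0+h\mathbb Z$, take $\rho(x):=\cos(2\pi(x+b_0)/h)$. Then all networks in $\NN^{\rho,B}_{\R^m,d}$ are even, whereas \eqref{EqClosure} contains non-zero odd functions that vanish near $0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{PropThreshold}]
Restricting the first component to the first coordinate axis maps $\Cw{\R^m;\R^d}$ continuously onto $Z^k_1$, and it maps networks to networks. So we may take $m=d=1$.

For $\gamma<\re z<k$ and $\epsilon\in\{1,-1\}$, choose $\phi\in\cD$ with $\widetilde\phi(z)\neq0$ and define the fractional derivative at the origin
\[
l_{z,\epsilon}(g):=\int_0^\infty V_\phi g^{[\epsilon]}(r)\,r^{-z}\frac{dr}r.
\]
By Lemma~\ref{LemWavelet}~\ref{Wav1}, this is a bounded complex-valued functional on $Z_1^k$. It is non-zero since $l_{z,\epsilon}(e^{\ii\,\cdot})=\pi\widetilde\phi(z)$. It vanishes on constants and satisfies
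\[
l_{z,\epsilon}(g(a\,\cdot))=a^z\,l_{z,\epsilon}(g)\quad(a>0),\qquad l_{z,\epsilon}(g(-\,\cdot))=\epsilon\,l_{z,\epsilon}(g).
\]
Hence, if $l_{z,\epsilon}(\rho_b)=0$ for all $b\in B$, then $\NN^{\rho,B}_{\R,1}$ is not dense. Fix a non-integer $\sigma\in(\gamma,k)$.

For \ref{Thr1}, consider the real distributions $\rho\mapsto l_{\sigma,1}(\rho_b)$ and $\rho\mapsto\rho^{(j)}(-b)$, for $b\in B$ and $j\le k$. Their Fourier transforms are non-zero multiples of $|\xi|^\sigma e^{\ii b\xi}$ and $\xi^je^{\ii b\xi}$. These are linearly independent: the $\xi^je^{\ii b\xi}$ are, and $\xi^\sigma$ is not a quotient of entire functions on $(0,\infty)$. So there is $\rho\in C_c^\infty(\R)$ with $l_{\sigma,1}(\rho_b)=0$ and $\rho^{(j)}(-b)=1$ for all $b\in B$ and $j\le k$.

For \ref{Thr2}, consider the compact family of polynomials $d_0+d_1\zeta+d_2\zeta^2$ with all $|d_j|\le1$ and with $|d_j|\ge1/\sqrt2$ for at least two indices. Each member has a non-zero root. By Rouch\'e's theorem and compactness, there is $R>1$ such that each member has a root with $1/R\le|\zeta|\le R$. Choose an integer $N\geq 2$ so large that $\sigma\pm\log R/\log N\in(\gamma,k)$, and put
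\[
\rho(x):=\cos x+N^{-\sigma}\cos(Nx)+N^{-2\sigma}\cos(N^2x).
\]
For every $b\in\R$,
\[
l_{z,1}(\rho_b)=l_{z,1}(\cos)\sum_{j=0}^2\cos(N^jb)N^{j(z-\sigma)},\qquad
l_{z,-1}(\rho_b)=l_{z,-1}(\sin)\sum_{j=0}^2\sin(N^jb)N^{j(z-\sigma)}.
\]
For each $j$, one of $|\cos(N^jb)|$ and $|\sin(N^jb)|$ is at least $1/\sqrt2$. So one of the two sums, as a polynomial in $\zeta=N^{z-\sigma}$, belongs to the above family. It therefore vanishes at some $z$ with $\gamma<\re z<k$.
\end{proof}

\begin{proof}[Proof of Example~\ref{ExThree}]
We have $\rho(x)\sim\sgn(x)x^2/4$ as $|x|\to\infty$. So $\rho\in Z_1^0$, and $\rho$ is not a polynomial plus a periodic function. The function $q:=\rho-1$ is odd, vanishes on $[-1,1]$, and satisfies $q(x+1)-q(x-1)=|x|$. For $b\in\{-1,0,1\}$, it follows that $J_{\rho,\{b\}}=\emptyset$ and $\rho_b^{[1]}(x)=1-b|x|/2$. Thus, on the first coordinate axis, the even part of each component of a network lies in the span of $1$ and $|x|$. Hence, the networks are not dense, although \eqref{EqClosure} is the whole space.
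\end{proof}

\end{document}
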